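# Exact step-size conditions for the hybrid decomposition of the augmented Lagrangian method for multi-block separable convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified hybrid decomposition of the augmented Lagrangian method (MHD-ALM) updates one primal block, then the other blocks in parallel, and finally relaxes the result. Sun and Wang proved its convergence for three blocks and a common step size below $2-\sqrt2$. We consider any number $m\ge3$ of blocks, with separate primal step sizes $\alpha_2,\dots,\alpha_m\in(0,3/2]$ and a dual step size $\gamma>0$. We prove that the method converges on every convex problem with a saddle point and solvable subproblems if and only if
$$(2-\gamma)\sum_{i=2}^m(2-\alpha_i)>4(m-2).$$
Convergence refers to the multipliers and to the images of the blocks under the constraint matrices. In this region, the ergodic objective and feasibility errors are $\mathcal O(1/t)$, and the squared residual of the last iterate is $o(1/t)$. For a common step size, the exact threshold is $2-2\sqrt{(m-2)/(m-1)}$. The convexity of the objective is essential: for monotone operators and $m\ge5$, no positive common step size guarantees convergence. We also show that the sufficiency statement fails if $(0,3/2]$ is replaced by $(0,2)$.

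**Keywords:** Augmented Lagrangian method; Multi-block separable convex programming; Step size; Global convergence; Convergence rate

## 1 Introduction

Models in low-rank matrix recovery, image decomposition and distributed optimization often minimize a sum of convex functions whose arguments are linked only by a linear equation. Their common form is
$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1}$$
where the $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ are proper lower semicontinuous convex functions, the $\mathcal X_i$ are nonempty closed convex sets, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Throughout, $m\ge3$. The Lagrangian and the augmented Lagrangian with penalty $\beta>0$ are
$$\mathcal L(x,\lambda)=\sum_{i=1}^m\theta_i(x_i)-\Big\langle\lambda,\sum_{i=1}^mA_ix_i-b\Big\rangle,\qquad \mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\frac\beta2\Big\|\sum_{i=1}^mA_ix_i-b\Big\|^2 .$$

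The augmented Lagrangian method minimizes $\mathcal L_\beta$ over all blocks jointly. One Gauss–Seidel or Jacobian sweep is much cheaper, but either can cause divergence [1, 2]. A remedy that leaves the subproblems unchanged is to treat the sweep as a prediction and to move toward it with a constant step size.

He, Hou and Yuan [2] proved that the Jacobian sweep over $n$ blocks converges in this way for step sizes below $2-2\sqrt{n/(n+1)}$. Han, Kong and Zhang [3] and Wang, Desai and He [4] used a hybrid sweep, in which $x_1$ is updated first and the other blocks follow in parallel. For three blocks their bounds are $0.3820$ and $0.3670$, as reported in [5]. Shen, Zhang and Zhang [6] studied a related scheme with a proximally regularized first group of blocks. He, Ma, Xu and Yuan [7] reached step sizes in $(0,2)$ by changing both the prediction and the correction.

The closest work is that of Sun and Wang [5]. Their MHD-ALM relaxes $x_2,x_3,\lambda$ with one step size $\alpha$. They proved convergence for $\alpha<2-\sqrt2$ and showed that this bound is sharp. For four blocks they obtained $\alpha<2-\sqrt3$. For $m$ blocks their argument requires $\alpha<2-\sqrt{m-1}$, which is impossible when $m\ge5$. They asked for the optimal four-block bound, and for the admissible set when the variables have different step sizes.

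In this paper, block $i\ge2$ has its own step size $\alpha_i\in(0,3/2]$, and the multiplier has step size $\gamma>0$. For problems with a saddle point and solvable subproblems, we prove that convergence is guaranteed exactly when
$$(2-\gamma)\sum_{i=2}^m(2-\alpha_i)>4(m-2).\tag{2}$$
For three blocks, the interval in [5] is the diagonal of this three-dimensional region. For four blocks, the optimal common bound is $2-2\sqrt{2/3}\approx0.3670$, which exceeds $2-\sqrt3\approx0.2679$. For $m\ge5$ we obtain convergence together with the optimal common bound. As a special case, we also enlarge the Jacobian range of [2] to the exact one.

For $m\ge4$, monotonicity of the subdifferentials alone cannot justify a common step size $\alpha\ge2-\sqrt{m-1}$ (Example 4.1). Our proof therefore uses convexity inequalities between different iterates. Such inequalities underlie the multipliers of Zames and Falb [8], which Lessard, Recht and Packard [9] applied to optimization algorithms. Nilsson, Åkerman and Giselsson [10] used Bregman terms to establish a similar gap between convex and monotone problems for two-operator splitting.

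Section 2 collects notation and two elementary lemmas. Section 3 presents the algorithm, its convergence and rates, and the necessity of (2). Section 4 compares the bounds and gives two counterexamples. Section 5 concludes the paper.

## 2 Preliminaries

We write
$$x=(x_1,\dots,x_m),\qquad\theta(x)=\sum_{i=1}^m\theta_i(x_i),\qquad\mathcal Ax=\sum_{i=1}^mA_ix_i,\qquad\mathcal I=\{2,\dots,m\}.$$
For any sequence, $\Delta a^k=a^{k+1}-a^k$. When $k$ is omitted, $a$ and $a^+$ stand for $a^k$ and $a^{k+1}$. We use the convention $0^0=1$.

**Definition 2.1** A pair $(x^*,\lambda^*)$ is a saddle point of $\mathcal L$ if $\theta(x^*)<\infty$, $\mathcal Ax^*=b$, and each $x_i^*$ minimizes $\theta_i(x_i)-\langle\lambda^*,A_ix_i\rangle$ over $\mathcal X_i$.

The first lemma is the standard optimality condition for the sum of a convex function and a differentiable convex function; see [5, Lemma 2.1].

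**Lemma 2.1** *A point $\bar x_i$ minimizes $\theta_i(x_i)-\langle\lambda,A_ix_i\rangle+\frac\beta2\|A_ix_i-z\|^2$ over $\mathcal X_i$ if and only if it minimizes $\theta_i(x_i)-\langle\lambda-\beta(A_i\bar x_i-z),A_ix_i\rangle$ over $\mathcal X_i$.*

**Lemma 2.2** *Let $0\le q<1$, and let nonnegative sequences satisfy $a_{k+1}\le qa_k+e_k$.*

(i) *For $s=1,2$, we have $\|a\|_{\ell^s}\le(a_0+\|e\|_{\ell^s})/(1-q)$.*

(ii) *If $e_k\le B/\sqrt{k+1}$ for all $k$, then $a_k\le C_q(a_0+B)/\sqrt{k+1}$, where $C_q$ depends only on $q$. If $e_k=o(k^{-1/2})$, then $a_k=o(k^{-1/2})$.*

*Proof* We have $a_{k+1}\le q^{k+1}a_0+\sum_{j=0}^kq^je_{k-j}$. The triangle inequality gives (i). For (ii), use $\sqrt{k+1}\le\sqrt{j+1}\sqrt{k-j+1}$ and dominated convergence. □

## 3 Algorithm and its convergence

**Algorithm: MHD-ALM with $m$ blocks and separate step sizes**

**Step 0.** Choose $\beta>0$, positive step sizes $\alpha_2,\dots,\alpha_m,\gamma$, and an initial point $(x_2^0,\dots,x_m^0,\lambda^0)$. Set $k=0$.

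**Step 1 (prediction).** Compute
$$\tilde x_1^k\in\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{\theta_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\frac\beta2\Big\|A_1x_1+\sum_{j\in\mathcal I}A_jx_j^k-b\Big\|^2\Big\}.$$
Then compute, in parallel for $i\in\mathcal I$,
$$\tilde x_i^k\in\operatorname*{argmin}_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac\beta2\Big\|A_1\tilde x_1^k+A_ix_i+\sum_{j\in\mathcal I\setminus\{i\}}A_jx_j^k-b\Big\|^2\Big\}.$$

**Step 2 (correction).** Set
$$x_1^{k+1}=\tilde x_1^k,\qquad x_i^{k+1}=x_i^k+\alpha_i(\tilde x_i^k-x_i^k)\ \ (i\in\mathcal I),\qquad\lambda^{k+1}=\lambda^k-\gamma\beta(\mathcal A\tilde x^k-b).$$
Increase $k$ by one and return to Step 1.

*Remark 3.1* The method of [5] is the case $m=3$, $\alpha_2=\alpha_3=\gamma$. If $\alpha_i>1$, then $x_i^k$ may leave $\mathcal X_i$. This causes no difficulty, because Step 1 uses only $A_ix_i^k$.

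**Assumption 3.1** The Lagrangian has a saddle point. For every $i$ and every $z\in\mathbb R^l$, the function $\theta_i(x_i)+\frac\beta2\|A_ix_i-z\|^2$ attains its minimum over $\mathcal X_i$.

The second requirement is automatic when $A_i$ has full column rank.

**Condition 3.1** The step sizes satisfy $\alpha_i\in(0,3/2]$ for all $i\in\mathcal I$, $\gamma>0$, and (2).

Assumption 3.1 and Condition 3.1 are in force until the end of the proof of Theorem 3.3. The letter $C$ denotes positive constants that depend only on $m$ and the step sizes.

Define the auxiliary multipliers
$$\lambda_1^k=\lambda^k-\beta\Big(A_1\tilde x_1^k+\sum_{j\in\mathcal I}A_jx_j^k-b\Big),\qquad\lambda_i^k=\lambda_1^k-\beta A_i(\tilde x_i^k-x_i^k)\quad(i\in\mathcal I).$$
Fix a saddle point $(x^*,\lambda^*)$ and introduce the scaled variables
$$u_i^k=\sqrt\beta A_i(\tilde x_i^k-x_i^*),\qquad g_i^k=(\lambda_i^k-\lambda^*)/\sqrt\beta\qquad(1\le i\le m),$$
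$$y_i^k=\sqrt\beta A_i(x_i^k-x_i^*),\qquad d_i^k=\sqrt\beta A_i(\tilde x_i^k-x_i^k)\qquad(i\in\mathcal I),$$
$$p^k=g_1^k,\qquad\mu^k=(\lambda^k-\lambda^*)/\sqrt\beta,\qquad r^k=\sqrt\beta(\mathcal A\tilde x^k-b)=\sum_{i=1}^mu_i^k .$$
The initial distance $E\ge0$ is given by $E^2=\|\mu^0\|^2+\sum_{i\in\mathcal I}\|y_i^0\|^2$. We treat $*$ as an additional iteration index, with $\tilde x_i^*=x_i^*$, $\lambda_i^*=\lambda^*$, and all scaled variables equal to zero.

**Lemma 3.1** (i) *For $1\le i\le m$ and $k,j\in\{*,0,1,\dots\}$,*
$$D_i(k,j):=\theta_i(\tilde x_i^j)-\theta_i(\tilde x_i^k)-\langle\lambda_i^k,A_i(\tilde x_i^j-\tilde x_i^k)\rangle\ge0 .$$
*With $F_i^k=D_i(*,k)$ and $\Phi_i^k=D_i(k,*)$, we have*
$$D_i(k,j)=\Phi_i^k+F_i^j-\langle g_i^k,u_i^j\rangle,\qquad N_i^k:=\langle g_i^k,u_i^k\rangle=\Phi_i^k+F_i^k\ge0.\tag{3}$$

(ii) *At every iteration,*
$$g_1=p,\qquad u_i=y_i+d_i,\qquad g_i=p-d_i\quad(i\in\mathcal I),\tag{4}$$
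$$\Delta y_i=\alpha_id_i\quad(i\in\mathcal I),\qquad u_1^+-(1-\gamma)u_1=-\Delta p-\sum_{i\in\mathcal I}(\gamma u_i+\alpha_id_i),\tag{5}$$
$$\mu=p+r-\sum_{i\in\mathcal I}d_i,\qquad r^+=(1-\gamma)r-\Delta p+\sum_{i\in\mathcal I}\Delta d_i.\tag{6}$$

*Proof* By Lemma 2.1, $\tilde x_i^k$ minimizes $\theta_i(x_i)-\langle\lambda_i^k,A_ix_i\rangle$ over $\mathcal X_i$. By Definition 2.1, this also holds for $k=*$. Hence $D_i\ge0$, and (3) follows by substitution. Part (ii) follows from the definitions, $p=\mu-u_1-\sum_{i\in\mathcal I}y_i$, and $\Delta\mu=-\gamma r$. □

For $i\in\mathcal I$, put
$$\varepsilon_i=\frac{\alpha_i\gamma}2,\qquad\tau_i=\frac{\alpha_i+\gamma-\varepsilon_i}2,\qquad K_i=1-\gamma+\varepsilon_i,\qquad\xi_i=K_i\,\frac{\max\{\alpha_i-1,0\}}{2-\alpha_i}.$$
Since $4(1-\tau_i)=(2-\gamma)(2-\alpha_i)$, inequality (2) says that $\sum_{i\in\mathcal I}\tau_i<1$. Condition 3.1 forces $\gamma<2$, so $\tau_i>\gamma/2$. As $\mathcal I$ has at least two elements, we obtain
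$$0<\varepsilon_i<\gamma<1,\qquad\tau_i<1-\gamma/2,\qquad0\le\xi_i\le K_i<1.\tag{7}$$

We shall bound four types of inner products from below by convexity:
$$B_{i1}=\langle g_i^+,\Delta u_i\rangle,\quad B_{i2}=\langle\Delta g_i,u_i^+\rangle,\quad B_{i3}=\langle\Delta g_i,\Delta u_i\rangle,\quad B_{i4}=\alpha_i\langle g_i,d_i\rangle .$$
They are combined as
$$J_i=\begin{cases}\gamma N_1^++(1-\gamma)B_{11},&i=1,\\ \gamma N_i+\varepsilon_iB_{i2}+K_iB_{i4},&i\in\mathcal I,\ \alpha_i\le1,\\ \varepsilon_iN_i+(\gamma-\varepsilon_i)N_i^++K_iB_{i1}+\varepsilon_iB_{i2}+\xi_iB_{i3},&i\in\mathcal I,\ \alpha_i>1.\end{cases}\tag{8}$$
Thus $J_i$ is the sum of $\gamma_i'N_i+\gamma_i''N_i^+$, where $\gamma_i',\gamma_i''\ge0$ and $\gamma_i'+\gamma_i''=\gamma$, and at most three terms $B_{is}$ with weights in $[0,1]$.

Next define $Q=\frac12\|p\|^2+\sum_{i\in\mathcal I}Q_i$, where
$$Q_i=\begin{cases}(\gamma-\varepsilon_i)\langle p,y_i\rangle+\frac12\big(\frac\gamma{\alpha_i}-\varepsilon_i\big)\|y_i\|^2+\frac{\varepsilon_i}2\|y_i+d_i\|^2,&\alpha_i\le1,\\[1mm] \frac\gamma{2\alpha_i}\|y_i+\alpha_id_i\|^2+\big(1-\frac{\varepsilon_i}2\big)\|d_i\|^2-\langle p,d_i\rangle,&\alpha_i>1.\end{cases}$$
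Finally, with $e_i=\Delta p+2d_i$, let
$$R=\frac12\Big(1-\sum_{i\in\mathcal I}\tau_i\Big)\|\Delta p\|^2+\sum_{i\in\mathcal I}\Big[\frac{\tau_i-\varepsilon_i}2\|e_i\|^2+\frac{\varepsilon_i}2\|\Delta g_i\|^2-\xi_i\langle\Delta g_i,e_i-\Delta g_i\rangle\Big].$$

**Lemma 3.2** *Any vectors that satisfy (4) at two consecutive indices, and (5) between them, satisfy*
$$\sum_{i=1}^mJ_i=Q-Q^+-R.\tag{9}$$

*Proof* We first use, for every $i\in\mathcal I$, the formulas for $J_i$ and $Q_i$ given for $\alpha_i\le1$, and we omit the terms with $\xi_i$. This part of the calculation is valid for all $\alpha_i>0$. By (5),
$$J_1=\langle p^+,u_1^+-(1-\gamma)u_1\rangle=-\tfrac12\Delta\|p\|^2-\tfrac12\|\Delta p\|^2-\sum_{i\in\mathcal I}\langle p^+,\gamma y_i^++(2\tau_i-\varepsilon_i)d_i\rangle.\tag{10}$$
Fix $i\in\mathcal I$ and drop the index. Since $\Delta u=\alpha d+\Delta d$ and $B_2=\Delta N-\langle g,\Delta u\rangle$,
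$$J=\varepsilon\Delta N+\langle p-d,\ \gamma y+2\tau d-\varepsilon d^+\rangle .$$
Put $s=d+d^+$, so that $e-s=\Delta g$. We use the identities
$$\gamma\langle d,y\rangle=\frac\gamma{2\alpha}\Delta\|y\|^2-\varepsilon\|d\|^2,\qquad\langle p^+,d\rangle-\langle p,d^+\rangle=\langle\Delta p,s\rangle-\Delta\langle p,d\rangle .$$
They give
$$\begin{aligned}J-\langle p^+,\gamma y^++(2\tau-\varepsilon)d\rangle={}&-\Delta\Big[\gamma\langle p,y\rangle+\varepsilon\langle p,d\rangle+\frac\gamma{2\alpha}\|y\|^2-\varepsilon N\Big]\\&-2\tau\langle\Delta p+d,d\rangle+\varepsilon\langle\Delta p+d,s\rangle .\end{aligned}$$
By (4), the bracket equals $Q_i+\frac\varepsilon2\|d\|^2$. Since $2\langle d,s\rangle=\|s\|^2-\Delta\|d\|^2$, the second line equals
$$\frac\tau2\|\Delta p\|^2-\frac{\tau-\varepsilon}2\|e\|^2-\frac\varepsilon2\|e-s\|^2+\frac\varepsilon2\Delta\|d\|^2 .$$
Summing over $i\in\mathcal I$ and using (10) proves the identity for these formulas.

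Now consider a block with $\alpha=1+a>1$. Then $\Delta u=d^++ad$, and therefore
$$B_1=B_4+\Delta\langle g,d\rangle+a\langle\Delta g,d\rangle,\qquad B_3=\langle\Delta g,s\rangle-(1-a)\langle\Delta g,d\rangle .$$
As $\xi(1-a)=Ka$, the third expression in (8) minus the second is
$$\Delta\big[K\langle g,d\rangle+(\gamma-\varepsilon)N\big]+\xi\langle\Delta g,e-\Delta g\rangle .$$
Subtracting $K\langle g,d\rangle+(\gamma-\varepsilon)N$ from the first formula for $Q_i$ gives the second one, by (4) and $K+\gamma-\varepsilon=1$. The remaining term is accounted for in $R$. This proves (9). □

**Lemma 3.3** *The form $Q$ is positive definite in $(p,(y_i,d_i)_{i\in\mathcal I})$, and $\|\Delta p\|^2+\sum_{i\in\mathcal I}\|d_i\|^2\le CR$.*

*Proof* Since $\sum\tau_i<1$, the first claim follows if each $\frac{\tau_i}2\|p\|^2+Q_i$ is positive definite in $(p,y_i,d_i)$. Drop the index $i$.

If $\alpha\le1$, we need $\tau(\gamma/\alpha-\varepsilon)>(\gamma-\varepsilon)^2$. This follows from
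$$\gamma/\alpha-\varepsilon\ge(\gamma-\varepsilon)/\alpha,\qquad\tau=\tfrac12\alpha+\tfrac12(\gamma-\varepsilon)>\alpha(\gamma-\varepsilon).$$
If $\alpha>1$, we need $\tau(2-\varepsilon)>1$. The function $\tau(2-\varepsilon)=(\alpha+\gamma-\alpha\gamma/2)(1-\alpha\gamma/4)$ is concave in $\alpha$. Its values at $\alpha=1$ and $\alpha=3/2$ are
$$1+\frac\gamma4-\frac{\gamma^2}8\qquad\text{and}\qquad\frac32-\frac{5\gamma}{16}-\frac{3\gamma^2}{32}.$$
Both exceed $1$, because $0<\gamma<1$.

For the second claim, note that $\langle\Delta g,e-\Delta g\rangle\le\|e\|^2/4$ and $d=(e-\Delta p)/2$. It therefore suffices to prove $2(\tau-\varepsilon)>\xi$. If $\alpha\le1$, then $\xi=0$ and $2(\tau-\varepsilon)=\alpha(1-\gamma)+\gamma-\varepsilon>0$. If $\alpha=1+a$ with $0<a\le1/2$, the inequality $\tau<1-\gamma/2$ in (7) reads $\gamma<2(1-a)/(3-a)$. Hence
$$2(\tau-\varepsilon)=1+a-\frac{\gamma(1+3a)}2>\frac{2(1+a^2)}{3-a}\ge\frac a{1-a}\ge\xi .$$
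The middle inequality holds because $2(1+a^2)(1-a)-a(3-a)=(1-2a)(2-a+a^2)\ge0$. □

We now add function values to $Q$. If $\alpha_i>1$, let $Y_i^k=F_i^k$. If $\alpha_i\le1$, let $Y_i^0=0$ and $Y_i^{k+1}=(1-\alpha_i)Y_i^k+\alpha_iF_i^k$. Set
$$V^k=Q^k+(1-\gamma)F_1^k+\sum_{i\in\mathcal I}(\varepsilon_i\Phi_i^k+K_iY_i^k)\ \ge\ Q^k .$$

**Lemma 3.4** *The sequence $V^k$ converges, all scaled variables are bounded by $CE$, and*
$$\sum_{k=0}^\infty\Big(\|\Delta p^k\|^2+\sum_{i\in\mathcal I}\|d_i^k\|^2+\|r^k\|^2+\sum_{i=1}^mN_i^k\Big)\le CE^2.\tag{11}$$

*Proof* By (3), we have $B_{i1}\ge\Delta F_i$, $B_{i2}\ge\Delta\Phi_i$ and $B_{i3}\ge0$. If $\alpha_i\le1$, then
$$y_i^k=(1-\alpha_i)^ky_i^0+\sum_{j=0}^{k-1}\alpha_i(1-\alpha_i)^{k-1-j}u_i^j,\tag{12}$$
where the weights in the sum are nonnegative and total at most one. Thus (3) gives $\langle g_i^k,y_i^k\rangle\le\Phi_i^k+Y_i^k+(1-\alpha_i)^k\langle g_i^k,y_i^0\rangle$. Consequently,
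$$B_{i4}^k\ge\Delta Y_i^k-\alpha_i(1-\alpha_i)^k\langle g_i^k,y_i^0\rangle .$$
Let $\omega=\max_i|1-\alpha_i|<1$. Insert these bounds into (9), and use $\|g_i^k\|^2\le CV^k$ and Young's inequality. We obtain
$$V^{k+1}+R^k+\sum_{i=1}^m(\gamma_i'N_i^k+\gamma_i''N_i^{k+1})\le(1+\omega^k)V^k+C\omega^kE^2.\tag{13}$$

At $k=0$ we have $u_1^0+g_1^0=\mu^0-\sum_{i\in\mathcal I}y_i^0$, and $u_i^0+g_i^0=p^0+y_i^0$ for $i\in\mathcal I$. Since $\langle g_i^0,u_i^0\rangle\ge0$, all $u_i^0$ and $g_i^0$ are bounded by $CE$. Hence $N_i^0\le CE^2$ and $V^0\le CE^2$.

The product $\prod_k(1+\omega^k)$ is finite, so (13) gives $V^k\le CE^2$. It then shows that $V^k$ is nonincreasing up to a summable error, and thus converges. Summing (13) and using Lemma 3.3 bounds all terms of (11) except $\|r^k\|^2$. That term is bounded by (6) and Lemma 2.2(i). Finally, $p,y_i,d_i,r$ are bounded by $CE$, and they determine the other scaled variables linearly. □

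**Theorem 3.1** (Global convergence) *Under Assumption 3.1 and Condition 3.1, there is a saddle point $(x^\infty,\lambda^\infty)$ such that*
$$\lambda^k\to\lambda^\infty,\qquad A_ix_i^k\to A_ix_i^\infty,\qquad A_i\tilde x_i^k\to A_ix_i^\infty\quad(1\le i\le m).$$
*In particular, $x_i^k\to x_i^\infty$ whenever $A_i$ has full column rank.*

*Proof* By Lemma 3.4, some subsequence satisfies $A_i\tilde x_i^k\to z_i$ for all $i$ and $\lambda^k\to\lambda^\infty$. Since $r^k\to0$ and $d_i^k\to0$, we have $\sum_iz_i=b$ and $\lambda_i^k-\lambda^k\to0$.

By Assumption 3.1, the function $\theta_i(x_i)-\langle\lambda^\infty,A_ix_i\rangle+\frac\beta2\|A_ix_i-z_i\|^2$ has a minimizer $x_i^\infty$ over $\mathcal X_i$. Adding the optimality inequalities of Lemma 2.1 for $x_i^\infty$ and $\tilde x_i^k$ gives
$$\langle\lambda^\infty-\beta(A_ix_i^\infty-z_i)-\lambda_i^k,\ A_ix_i^\infty-A_i\tilde x_i^k\rangle\ge0 .$$
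In the limit this forces $A_ix_i^\infty=z_i$. By Lemma 2.1, $(x^\infty,\lambda^\infty)$ is a saddle point.

Apply Lemma 3.4 with this saddle point as the reference. By (3) and (11), $F_i^k$, $\Phi_i^k$ and $Y_i^k$ tend to zero. Along the subsequence, $Q^k\to0$ as well. Since $V^k$ converges, its limit is zero. Hence $Q^k\to0$ along the whole sequence, and all scaled variables tend to zero. □

**Theorem 3.2** (Ergodic convergence rate) *Under Assumption 3.1 and Condition 3.1, the averages $\bar x^t=\frac1t\sum_{k=0}^{t-1}\tilde x^k$, $t\ge1$, satisfy*
$$\|\mathcal A\bar x^t-b\|\le\frac{CE}{\sqrt\beta\,t},\qquad|\theta(\bar x^t)-\theta(x^*)|\le\frac{CE}t\Big(E+\frac{\|\lambda^*\|}{\sqrt\beta}\Big).$$

*Proof* The first bound follows from $\gamma t\sqrt\beta(\mathcal A\bar x^t-b)=\mu^0-\mu^t$. The saddle point property, convexity and (11) give
$$0\le\theta(\bar x^t)-\theta(x^*)-\langle\lambda^*,\mathcal A\bar x^t-b\rangle\le\frac1t\sum_{k=0}^{t-1}\sum_{i=1}^mF_i^k\le\frac{CE^2}t .$$
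The second bound follows. □

A rate for the last iterate is usually derived from monotonicity of the residual. We instead apply (9) to the deviation of each variable from its own moving average.

**Theorem 3.3** (Nonergodic convergence rate) *Under Assumption 3.1 and Condition 3.1, for all $t\ge0$,*
$$\|\mathcal A\tilde x^t-b\|^2+\sum_{i\in\mathcal I}\|A_i(\tilde x_i^t-x_i^t)\|^2\le\frac{CE^2}{\beta(t+1)} .$$
*Moreover, the left-hand side is $o(1/t)$, and $|\theta(\tilde x^t)-\theta(x^*)|=o(1/\sqrt t)$.*

*Proof* By Lemma 3.3, there is a constant $C_0>0$ such that $\sum_{i\in\mathcal I}|\langle g_i,u_i\rangle|\le C_0Q$ for all vectors satisfying (4). Put
$$\rho=\min\Big\{\frac\gamma{72},\ \frac1{24C_0},\ \min_{i\in\mathcal I}\frac{\alpha_i}2\Big\},\qquad q=1-\rho .$$

*Step 1: filtered sequences.* Let $\delta_k$ be the unit mass at the index $k$. Define probability vectors on $\{*,0,1,\dots\}$ by $\pi_0=\delta_*$ and $\pi_{k+1}=q\pi_k+\rho\delta_k$. For each of the sequences $a=p,g_i,u_i,y_i,d_i$, write $a(\pi)=\sum_j\pi(j)a^j$ and $\hat a^k=a^k-a(\pi_k)$. Then
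$$\hat a^0=a^0,\qquad\hat a^{k+1}=q\hat a^k+\Delta a^k.\tag{14}$$
By (4), (5), (11) and $u_1=r-\sum_{i\in\mathcal I}u_i$, we have $\|\Delta a\|_{\ell^2}\le CE$. Lemma 2.2 then gives $\|\hat a\|_{\ell^2}\le CE$.

A hat on $Q$, $J_i$ or $B_{is}$ means evaluation at the filtered sequences. These sequences satisfy (4) exactly. By (14), their defects in (5) at index $k$ are $q^k$ times the defects at index $0$. For each fixed $k$, we can therefore restore (5), while keeping (4), by changing the vectors $\hat y_i^{k+1}$ and $\hat u_i^{k+1}$ by at most $Cq^kE$. All terms of (9) are quadratic forms in vectors bounded by $CE$, and $R\ge0$. Hence
$$\sum_{i=1}^m\hat J_i^k\le\hat Q^k-\hat Q^{k+1}+Cq^kE^2.\tag{15}$$

*Step 2: convexity inequalities.* Fix a block and drop its index. Extend $D$ bilinearly to probability vectors, identifying $k$ with $\delta_k$. By (3), any probability vectors $\pi,\pi',\nu,\nu'$ of finite support satisfy
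$$\langle g(\pi)-g(\pi'),u(\nu)-u(\nu')\rangle=D(\pi,\nu')+D(\pi',\nu)-D(\pi,\nu)-D(\pi',\nu').\tag{16}$$
Define the nonnegative numbers
$$f_k=D(\pi_k,k),\qquad\varphi_k=D(k,\pi_k),\qquad c_k=D(\pi_k,\pi_k),\qquad T_k=f_k+\varphi_k+c_k .$$
Then $n_k:=\langle\hat g^k,\hat u^k\rangle=T_k-2c_k$ and $c_0=0$. Moreover,
$$c_{k+1}=q^2c_k+q\rho(f_k+\varphi_k)=qc_k+q\rho n_k.\tag{17}$$
Since $\sum_k|n_k|\le CE^2$, Lemma 2.2 gives $\sum_kc_k\le CE^2$, and thus $\sum_kT_k\le CE^2$. With $M=2/(3q\rho)$, equation (17) also gives
$$n_k=\frac13(T_k-2c_k)+\frac23\Big(\frac{\Delta c_k}{q\rho}+\frac{c_k}q\Big)\ge\frac{T_k}3+M\Delta c_k.\tag{18}$$

Because $D\ge0$ and $D(k,k)=0$, we have
$$D(k,\pi_{k+1})=q\varphi_k,\qquad D(\pi_k,k+1)\le f_{k+1}/q,\qquad D(\pi_k,\pi_{k+1})\ge qc_k .$$
By (16), $\langle\hat g^k,\hat u^{k+1}\rangle\le q(\varphi_k-c_k)+f_{k+1}/q$. Subtracting this from $n_{k+1}$ and using $q\ge1/2$ gives the first inequality below:
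$$\begin{aligned}\hat B_2^k&\ge\Delta(\varphi_k-c_k)-2\rho(T_k+T_{k+1}),\\ \hat B_1^k&\ge\Delta(f_k-c_k)-2\rho(T_k+T_{k+1}),\\ \hat B_3^k&\ge-\Delta c_k-4\rho(T_k+T_{k+1}).\end{aligned}\tag{19}$$
The second follows by exchanging the two arguments of $D$. The third follows from $\hat B_3^k=\hat B_1^k+\hat B_2^k-\Delta n_k$.

It remains to treat $\hat B_4$, which occurs only for blocks in $\mathcal I$ with $\alpha\le1$. Let $\nu_0=\delta_*$, $\nu_{k+1}=(1-\alpha)\nu_k+\alpha\delta_k$, and $h_k=D(\pi_k,\nu_k)\ge0$. By (12), $u^k-u(\nu_k)=d^k+(1-\alpha)^ky^0$. Hence the numbers
$$s_k:=\langle\hat g^k,u^k-u(\nu_k)\rangle=D(k,\nu_k)+f_k-h_k$$
satisfy $\sum_k|s_k|\le CE^2$. Bilinearity gives
$$h_{k+1}=q(1-\alpha)h_k+q\alpha f_k+\rho(1-\alpha)D(k,\nu_k).$$
Put $\eta=1-q(1-\alpha)$, which is at least $q\alpha$ and at least $\rho(1-\alpha)$. It follows that
$$\Delta h_k\le\eta s_k,\qquad h_{k+1}\le(1-\alpha)h_k+f_k+|s_k| .$$
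As $h_0=0$, the second inequality gives $\sum_kh_k\le CE^2$.

Let $\sigma=\alpha/(\alpha-\rho)$ and $\chi^k=\hat d^k-\sigma d^k+(\sigma-1)\hat u^k$. From (14) and $\Delta u=\alpha d+\Delta d$ we get $\chi^{k+1}=q\chi^k$. Using $1-\alpha\le q$ and $0<\alpha(\sigma-1)\le2\rho$, we conclude that
$$\hat B_4^k\ge\alpha\sigma s_k-\alpha(\sigma-1)n_k-Cq^kE^2\ge\frac{\alpha\sigma}\eta\Delta h_k-2\rho T_k-Cq^kE^2.\tag{20}$$

*Step 3: a summable Lyapunov function.* By (19) and (20), the weighted $B$-terms in $\hat J^k$ sum to at least
$$\Delta G_k-12\rho(T_k+T_{k+1})-Cq^kE^2,$$
where $G_k$ is the corresponding weighted sum of $f_k-c_k$, $\varphi_k-c_k$, $-c_k$ and $\alpha\sigma h_k/\eta$. In particular, $G_k\ge-3c_k$ and $\sum_k|G_k|\le CE^2$. Define
$$S^k=M(\gamma'c_k+\gamma''c_{k+1})+G_k+\Big(\frac{\gamma''}3-12\rho\Big)T_k .$$
By (18) and $\gamma\ge72\rho$,
$$\hat J^k\ge\Delta S^k+\Big(\frac\gamma3-24\rho\Big)T_k-Cq^kE^2\ge\Delta S^k-Cq^kE^2 .$$
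By (17), $c_{k+1}\ge q^2c_k$. Thus the first term of $S^k$ is at least $M\gamma q^2c_k\ge24c_k$. For block 1 we have $\gamma''=\gamma$, so $S^k\ge0$. For the other blocks, $T_k=n_k+2c_k$ gives $S^k\ge-12\rho n_k$.

Restore the block indices and put $W^k=\hat Q^k+\sum_{i=1}^mS_i^k$. The choice of $\rho$, inequality (15) and the summability established above yield
$$W^k\ge\tfrac12\hat Q^k,\qquad W^{k+1}\le W^k+C_1q^kE^2,\qquad\sum_kW^k\le CE^2,$$
where $C_1$ depends only on $m$ and the step sizes. The sequence $W^k+C_1q^kE^2/\rho$ is therefore nonnegative and nonincreasing, with sum at most $CE^2$. Comparing its $k$th term with the sums over $[0,k]$ and $[k/2,k]$, as in [11], shows that it is at most $CE^2/(k+1)$ and is $o(1/k)$.

These two estimates pass to $\hat Q^k$. By Lemma 3.3 and (14), they pass to $\|\Delta p^k\|^2$ and to $\|d_i^k\|^2=\|\Delta y_i^k\|^2/\alpha_i^2$. By (6) and Lemma 2.2(ii), they pass to $\|r^k\|^2$. This proves the residual estimates. The objective estimate follows from the boundedness of $p^t$ and $u_i^t$ and from
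$$0\le\theta(\tilde x^t)-\theta(x^*)-\langle\lambda^*,\mathcal A\tilde x^t-b\rangle\le\sum_{i=1}^mN_i^t=\langle p^t,r^t\rangle-\sum_{i\in\mathcal I}\langle d_i^t,u_i^t\rangle .\qquad\square$$

To prove necessity, we extend the linear example of [2, 5].

**Example 3.1** Let the step sizes be arbitrary positive numbers. Take $\beta=1$, $b=0$, $\theta_i=0$ and $A_i=1$ for all $i$. Let $\mathcal X_1=\{0\}$, and let $\mathcal X_i=\mathbb R$ for $i\in\mathcal I$. Put $s=\sum_{i\in\mathcal I}x_i$, $p=\lambda-s$ and $a=\sum_{i\in\mathcal I}\alpha_i$. Every saddle point has $s=p=0$. Step 1 gives $\tilde x_i=x_i+p$ for $i\in\mathcal I$, so
$$\begin{pmatrix}s^+\\p^+\end{pmatrix}=P\begin{pmatrix}s\\p\end{pmatrix},\qquad P=\begin{pmatrix}1&a\\-\gamma&1-a-(m-1)\gamma\end{pmatrix}.$$
Convergence from every initial point requires both eigenvalues of $P$ to lie in the open unit disk. Then $\operatorname{tr}P>-2$, which gives $\gamma<2$. Also,
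$$0<\det(I+P)=(2-\gamma)\sum_{i\in\mathcal I}(2-\alpha_i)-4(m-2).$$

Call a choice of positive step sizes *admissible* if the conclusion of Theorem 3.1 holds for every problem (1) and penalty $\beta$ satisfying Assumption 3.1, from every initial point.

**Theorem 3.4** (Exact step-size conditions) *Let $m\ge3$ and $\gamma>0$.*

(i) *If $\alpha_2,\dots,\alpha_m\in(0,3/2]$, the step sizes are admissible if and only if (2) holds.*

(ii) *If $\alpha_2=\dots=\alpha_m=\alpha>0$, the step sizes are admissible if and only if*
$$\gamma<2\qquad\text{and}\qquad(2-\alpha)(2-\gamma)>\frac{4(m-2)}{m-1}.$$

(iii) *A common step size $\alpha_2=\dots=\alpha_m=\gamma=\alpha>0$ is admissible if and only if*
$$\alpha<2-2\sqrt{\frac{m-2}{m-1}} .$$

*Proof* Example 3.1 gives necessity in (i) and (ii). Theorem 3.1 gives sufficiency in (i). The inequalities in (ii) imply $2-\alpha>2(m-2)/(m-1)\ge1$, so Theorem 3.1 applies there too. Part (iii) follows from (ii). □

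We record three special cases.

1. **Three blocks.** For $\alpha_2,\alpha_3\in(0,3/2]$, the exact condition is $(2-\gamma)(4-\alpha_2-\alpha_3)>4$. It admits, for example, $(\alpha_2,\alpha_3,\gamma)=(0.8,0.8,0.3)$ and $(1.5,0.2,0.2)$.

2. **No correction of $x_2$.** Take $m=3$, $\alpha_2=1$ and $\alpha_3=\gamma=\alpha$. This is the correction pattern of [3] as described in [5], where the reported bound is $0.3820$. The exact condition for this choice is $\alpha<(5-\sqrt{17})/2\approx0.4384$.

3. **Full Jacobian decomposition.** With $\mathcal X_1=\{0\}$ and $\theta_1=0$, the algorithm is the relaxed Jacobian method for $n=m-1\ge2$ blocks. Example 3.1 is of this form. The exact bound for a common step size is therefore $2-2\sqrt{(n-1)/n}$, which is larger than the bound $2-2\sqrt{n/(n+1)}$ of [2].

## 4 Comparison of bounds and counterexamples

Table 1 evaluates the bounds for a common step size. Its second row refers to the Jacobian special case with $m-1$ blocks. The last row is exact for both the hybrid method and that special case.

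**Table 1** Upper bounds for a common step size

| | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m=11$ |
|---|---|---|---|---|---|
| Hybrid method, analysis of [5] | 0.5858 | 0.2679 | none | none | none |
| Jacobian special case [2] | 0.3670 | 0.2679 | 0.2111 | 0.1743 | 0.0931 |
| Theorem 3.4 | 0.5858 | 0.3670 | 0.2679 | 0.2111 | 0.1026 |

### 4.1 Monotone operators

The next example shows that the first row of Table 1 cannot be improved by an argument that uses only monotonicity. Below, $\mathrm i$ is the imaginary unit.

**Example 4.1** Let $n=m-1\ge3$ and $\beta=1$, and let all step sizes equal $\alpha>0$. Consider the system $\lambda=\mathcal T_ix_i$ $(1\le i\le m)$, $\sum_ix_i=0$, with linear monotone operators $\mathcal T_i$ in place of $\partial\theta_i$. Step 1 becomes $\lambda_i^k=\mathcal T_i\tilde x_i^k$, which has a unique solution.

Identify $\mathbb R^2$ with $\mathbb C$ and put $w=(\sqrt n+\mathrm i\sqrt{n-2})/2$. Then $w+\bar w=\sqrt n$ and $\operatorname{Re}w^2=1/2$. Define
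$$\mathcal T_1x=\frac{\sqrt n\,\bar w}{\sqrt n-nw}\,x,\qquad\mathcal T_ix=\frac{\sqrt n\,\bar w-1}{w}\,x\quad(i\in\mathcal I).$$
Both factors are purely imaginary, so these operators are skew-symmetric and maximal monotone. The origin solves the system.

Start from $x_i=w-1$ for $i\in\mathcal I$ and $\lambda=\sqrt n(1-w)$. Substitution gives $\tilde x_1=\sqrt n-nw$ and $\tilde x_i=w$. Each iteration therefore multiplies $(x_2,\dots,x_m,\lambda)$ by $1-\alpha/(1-w)$. This number differs from $1$, and its modulus is at least $1$ exactly when
$$\alpha\ge2\operatorname{Re}(1-w)=2-\sqrt{m-1}.$$
For such $\alpha$ the iterates do not converge. When $m\ge5$, this includes every $\alpha>0$.

### 4.2 A primal step size close to two

Some upper restriction on the $\alpha_i$ below $2$ is needed in Theorem 3.4(i). We show this with a cycle built from roots of unity, a device used for the heavy-ball method in [12].

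**Proposition 4.1** *For $m=3$, there are $\alpha_2\in(3/2,2)$ and $\alpha_3,\gamma\in(0,1)$ that satisfy (2) but are not admissible.*

*Proof* Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. Let $\zeta=e^{\mathrm i\pi/3}$ and $U=\operatorname{diag}(\zeta,\zeta^2,-1)$. Then $U$ is orthogonal, $U^6=I$, and $I-U$ is invertible. Put
$$y=\big(\sqrt3-\mathrm i,\ 1-\sqrt3\,\mathrm i,\ 3\big),\qquad z=\Big(\sqrt3+\delta,\ \frac{5-\sqrt3\,\mathrm i}4,\ 1\Big),$$
$$u=y+\frac{Uy-y}{\alpha_2},\qquad\lambda=\gamma(I-U)^{-1}(u-z),\qquad p=\lambda+z-y,\qquad g=p+y-u .$$
We claim that, for small $\delta>0$ and $(\alpha_2,\gamma)=(2,0)$,
$$\langle g,u-U^ju\rangle>0,\qquad\langle-p,z-U^jz\rangle>0\qquad(j=1,\dots,5).\tag{21}$$
For these parameters, $u=(\sqrt3,1,0)$ and $g=(\delta,(1-\sqrt3\,\mathrm i)/4,1)$. The first quantity in (21) equals $\sqrt3\,\delta(1-\cos(j\pi/3))$ plus either $0$ or $3/4$. At $\delta=0$, the second equals
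$$\operatorname{Re}\Big[-\sqrt3\,\mathrm i\,(1-\zeta^{-j})+\big(\tfrac14-\sqrt3\,\mathrm i\big)(1-\zeta^{-2j})\Big]+2\big(1-(-1)^j\big).$$
Its values for $j=1,\dots,5$ are $59/8,\ 3/8,\ 4,\ 3/8,\ 11/8$. This proves the claim.

Fix such a $\delta$. By continuity, (21) holds for all $(\alpha_2,\gamma)$ near $(2,0)$. Choose $\alpha_2<2$ close to $2$. Then choose $\gamma,\alpha_3>0$ so small that both (21) and (2) hold.

Take $\beta=1$, $b=0$, $A_1=A_2=A_3=I$, $\mathcal X_3=\{0\}$, $\theta_3=0$, and
$$\theta_1(x)=\max_{0\le j\le5}\langle U^jp,x+U^jz\rangle,\qquad\theta_2(x)=\max_{0\le j\le5}\langle U^jg,x-U^ju\rangle .$$
Let $\mathcal X_1=\mathcal X_2$ be a cube centered at the origin that contains all $U^jz$ and $U^ju$. The problem is equivalent to a feasible and bounded linear program, so Assumption 3.1 holds.

By (21), $U^kp\in\partial\theta_1(-U^kz)$ and $U^kg\in\partial\theta_2(U^ku)$. Start from $(x_2^0,x_3^0,\lambda^0)=(y,0,\lambda)$. The subproblems have unique solutions, so Lemma 2.1 and induction give
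$$\tilde x_1^k=-U^kz,\qquad\tilde x_2^k=U^ku,\qquad x_2^k=U^ky,\qquad\lambda^k=U^k\lambda .$$
This orbit has period six and does not converge. □

## 5 Conclusion

For $m\ge3$ blocks and primal step sizes in $(0,3/2]$, inequality (2) characterizes the convergence of MHD-ALM on convex problems with a saddle point and solvable subproblems. The ergodic and nonergodic rates hold throughout this region. For equal primal step sizes the characterization is complete, and it settles the four-block question of [5].

One case is not characterized here. By Example 3.1, every admissible choice satisfies $\gamma<2$ and (2), and these inequalities imply $\sum_{i\in\mathcal I}\alpha_i<2$. The only remaining choices thus have exactly one primal step size in $(3/2,2)$. Proposition 4.1 shows that (2) is not sufficient for all of them, and we leave the exact boundary in that range open.
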